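\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Predictor Ranking, Market Impact, and Leadership Formation in
Networked Minority Games with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the networked Minority Game, each of $N$ agents copies the neighbour
whose predictions have the best record. Existing theories take the ranking
of these records to be independent of the network. We prove that this fails
when the memory $m$ is long, because a widely copied prediction pushes the
outcome against itself. The results hold for random histories and for the
coin-toss limit of infinite memory. On any network of bounded degree, the
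long-run number of followers of an agent, weighted in time by the inverse
volatility, is one up to a mean-square error $O(N/2^m+N^{-1/2})$. For
$2^m\ge N^2$, the long-run mean loss on sparse scale-free networks is at most
of coin-toss order. For any fixed connected community inside a large
unlinked population, with $2^m\gg N^2$, we find the limiting probability of
every ranking pattern. It is inversely proportional to the product of the
boundary sizes of the top-ranked sets. We evaluate this law for large random
communities with heterogeneous degrees that lie well between the logarithm of
the size and the size. The follower distribution has the $1/k$ form at small
$k$, and its tail decays at least exponentially even if the degree profile has
infinite variance. The community's demand is Gaussian with an explicit
variance.
\end{abstract}

\maketitle

\section{Introduction}

A central question about competing populations is how individual choices
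add up to the behaviour of the whole. A standard setting for it is the
Minority Game (MG) of Challet and Zhang \cite{CZ}, a binary form of Arthur's
bar problem \cite{Arthur}. Anghel {\em et al.} \cite{Anghel} placed the
agents on a social network and let each copy the neighbour with the best
forecasting record. They asked what leadership structure emerges, and how it
affects the collective fluctuations. On classical random graphs they found
numerically that the number of leaders with $k$ followers falls off as $1/k$.
They also found that leaders are frozen when the memory is short and are often
replaced when it is long. Power laws were later seen in simulations on other
networks, including scale-free ones \cite{LJ,CE}.

Chan, Hui and Johnson \cite{CHJ} advocated solving such models by finding the
ranking patterns and counting the agents who act on each rank. This was
carried out at short memory in \cite{CHJ,Lo}, with the records approximated by
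those of the unlinked game and with market impact treated as a finite-size
correction. The theory of gradient networks \cite{TB,TKBHK}, which accounts
for the $1/k$ law, assigns independent random scores to the nodes. In both
approaches the ranking does not depend on who is linked to whom. We call this
the {\em static picture}. It predicts that hubs collect followers in
proportion to their degree, so that scale-free networks produce large crowds.

Here we show that, at long memory, market impact determines the ranking to
leading order and removes the advantage of the hubs. We work with random
histories, or with the infinite-memory limit used in \cite{Anghel}.
Theorem~\ref{T1} gives bounds, valid on every network, that become effective
when the memory is long. They say that influence is shared equally in a
weighted time average, and that hubs do not inflate the mean loss on sparse
networks. Theorem~\ref{T2} gives the exact limiting law of the ranking in any
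connected community that is a vanishing part of an otherwise unlinked
population. Theorem~\ref{T3} evaluates that law on large random communities
of large, heterogeneous degree. For these communities it answers both
questions of \cite{Anghel} in closed form.

Several ingredients have a history. The role of market impact in the unlinked
MG was identified in \cite{MCZ}, and the idea that followers compete away a
good record is that of Berk and Green \cite{BG}. The diffusion in the proof of
Theorem~\ref{T2} is a network relative of the rank-based diffusions of
\cite{BFK,PP}. For those, exponential gaps and product formulas for rankings
are known; the closest result is in \cite{Ichiba}.

\section{Model: The networked Minority Game}

There are $N$ agents, with $N$ odd, and $P=2^m$ histories. We write
$\alpha=P/N$. A strategy assigns an action $\pm1$ to every history. Each agent
holds two strategies, all drawn independently and uniformly. A strategy gains
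a virtual point when it predicts the winning action and loses one otherwise.
All scores start at zero. At step $t$, agent $j$ selects her higher-scoring
strategy, tossing a coin in case of a tie. Its recommendation $b_j(t)$ is her
{\em prediction}. If $w(t)$ is the winning action, her {\em record} is
\[
W_j(t)=\sum_{t'<t}\zeta_j(t'),\qquad \zeta_j(t)=b_j(t)w(t).
\]

Let $\Gamma(i)$ consist of agent $i$ and her $d_i$ neighbours in an undirected
network. Agent $i$ takes as her leader a member of $\Gamma(i)$ with the
highest record, breaking ties at random. She then acts on the leader's
prediction. Let $k_j(t)$ be the number of agents who follow $j$, possibly
including $j$ herself. The demand and the winning action are
\[
A(t)=\sum_j k_j(t)b_j(t),\qquad w(t)=-\sgn A(t).
\]
Since $\sum_jk_j=N$, the demand is odd. The fraction of winners is
$\frac12-|A|/2N$, so we call $|A|$ the loss.

Throughout, the history at each step is drawn uniformly and independently of
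everything else \cite{Cavagna}. We also allow $\alpha=\infty$, by which we
mean that all predictions are independent fair coins. This is the Random
Choice Game used in \cite{Anghel} to describe long memory. It is also the
limit of the game with {\em real} histories as $m\to\infty$ over a fixed number
$T$ of steps. Indeed, a history can recur within $T$ steps only if the random
initial string has a long periodic stretch, which has probability at most
$T^22^{T-m}$. Otherwise every step reads fresh entries of the strategies.

We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the vector of ones.
The letter $C$ denotes an absolute constant that may change from line to line.

\section{Analytical results: Arbitrary networks}

We first state the results and defer the proofs to the next section. For
comparison, a uniformly random ranking gives agent $j$ on average
\begin{equation}
k_j^{\rm static}=\sum_{i\in\Gamma(j)}\frac1{d_i+1}
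\label{static}
\end{equation}
followers. For a hub with neighbours of small degree, this is of the order of
$d_j$.

Let $\ell$ be the number of links and let $\Delta=1+\max_jd_j$. Let $D$ be the
domination number, that is, the smallest size of a set meeting every
$\Gamma(i)$. With coin-toss predictions the standard deviation of the demand
at step $t$ is $\|k(t)\|$, which lies between $\sqrt N$ and $\sqrt{N\Delta}$.
We weight each step by its inverse and put
\[
\bar k_j(T)=\frac{\sum_{t<T}k_j(t)/\|k(t)\|}{\sum_{t<T}1/\|k(t)\|}.
\]

\begin{theorem}[Equal influence]\label{T1}
Fix any network and any memory. With probability at least $1-e^{-N}$, the
strategies are such that the following statements hold.

(i) Almost surely,
\begin{equation}
\limsup_{T\to\infty}\frac1N\sum_j\big(\bar k_j(T)-1\big)^2
\le C\Delta\left(\frac1\alpha+\sqrt{\frac\Delta N}\right).
\label{equal}
\end{equation}

(ii) For every $T\ge1$,
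\begin{equation}
\frac1T\sum_{t<T}\E|A(t)|\le(N+2\ell)
\left(\frac1{\sqrt D}+\frac C{\sqrt\alpha}+\sqrt{\frac{2\ln N}T}\right).
\label{loss}
\end{equation}
\end{theorem}

On a large network of bounded degree, Eq.~(\ref{equal}) says that the degree
of an agent has almost no effect on her long-run influence once $\alpha$ is
large.

Equation (\ref{loss}) covers very large hubs. Suppose that the degree
distributions are uniformly integrable, as they are for a power law with
exponent $\tau>2$ and bounded mean. Then $\ell=O(N)$. Also $D$ is of order
$N$, because a dominating set $S$ has $\sum_{j\in S}(d_j+1)\ge N$. For
$2^m\ge N^2$ and $T\ge N\ln N$, the mean loss is therefore $O(\sqrt N)$. With a
uniformly random ranking and coin-toss predictions, Jensen's inequality gives
instead $\E|A|\ge\max_jk_j^{\rm static}$. A hub of degree $N^{1/(\tau-1)}$ with
neighbours of small degree makes this far larger than $\sqrt N$ when $\tau<3$.

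We turn to the ranking patterns. Let $G$ be a connected network on $n\ge2$
agents. For a ranking $(j_1,\dots,j_n)$, listed from best to worst, put
$S_r=\{j_1,\dots,j_r\}$. Let $\partial S_r$ be the set of agents outside $S_r$
who have a neighbour in $S_r$. Define a probability on rankings by
\begin{equation}
\Pi(j_1,\dots,j_n)=\frac1Z\prod_{r=1}^{n-1}\frac1{|\partial S_r|},
\label{law}
\end{equation}
where $Z$ normalizes. We write $\langle\cdot\rangle$ for its expectation.

\begin{theorem}[Ranking law]\label{T2}
Let $n$ of the agents form a fixed connected community $G$, and let the other
$N-n$ be unlinked. Let $N\to\infty$ with $T/N\to\infty$, and with either
$2^m/N^2\to\infty$ or $\alpha=\infty$. Observe the game at a uniformly random
time $t<T$. The following limits hold in probability with respect to the
strategies.

The probability that $W_{j_1}(t)>\dots>W_{j_n}(t)$ tends to
$\Pi(j_1,\dots,j_n)$. The demand $A_G=\sum_{j\in G}k_jb_j$ of the community
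converges in law to the same sum with the ranking drawn from $\Pi$ and with
independent fair coins $b_j$. Moreover,
\begin{equation}
\langle k_j\rangle=1\quad\text{for every }j\in G,\qquad
\sigma_G^2:=\sum_{j\in G}\langle k_j^2\rangle\le n+2\ell .
\label{sumrule}
\end{equation}
\end{theorem}

Here $\sigma_G^2$ is the limiting variance of $A_G$. As an example, take a
star with $d$ leaves. A ranking with $q$ leaves below the hub has weight
$1/q!$ in Eq.~(\ref{law}). The number of leaves who follow the hub is thus a
Poisson variable of mean one, conditioned to be at most $d$. In the static
picture it is uniform on $\{0,\dots,d\}$. The community affects the outcome in
only a vanishing fraction of the steps, but the effect accumulates in the
records.

\section{Predictor ranking theory: Key ideas and proofs}

Two facts drive the proofs. The first is that a leader's record is never below
that of her follower. For every nondecreasing function $g$, therefore,
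\begin{equation}
\sum_jk_j\,g(W_j)\ge\sum_jg(W_j).
\label{copy}
\end{equation}
The second is that a record drifts downwards at a rate nearly proportional to
the number of followers.

To make this precise, let $k$ be a possible vector of follower numbers and let
$b$ be uniform on $\{\pm1\}^N$. Define the market impact
\begin{equation}
\beta_j(k)=\E\,[b_j\sgn(k\cdot b)]
=\Pr\Big(\Big|\sum_{l\ne j}k_lb_l\Big|<k_j\Big),
\label{impact}
\end{equation}
and put $\gamma(k)=\sqrt{2/\pi}/\|k\|$. Let $\E_t$ denote expectation given
the past and the strategies and leaders selected for step $t$.

\begin{lemma}\label{L1}
(a) $0\le\beta_j(k)\le k_j/\sqrt D$.

(b) $\|\beta(k)-\gamma(k)k\|^2\le C\Delta/\|k\|$.

(c) With probability at least $1-e^{-N}$ over the strategies, at all times
$\|\E_t\zeta(t)+\beta(k(t))\|\le\eta$, where $\eta=C/\sqrt\alpha$.
\end{lemma}

\begin{proof}
(a) By parity, the sum in Eq.~(\ref{impact}) has at most $k_j$ possible values
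in $(-k_j,k_j)$. The leaders form a dominating set, so the sum has at least
$D-1$ nonzero terms. By the Littlewood--Offord--Erd\H{o}s inequality
\cite{Erdos}, a sum of $q$ nonzero terms with random signs takes any given
value with probability at most
$\binom q{\lfloor q/2\rfloor}2^{-q}\le(q+1)^{-1/2}$.

(b) This estimate is known for threshold functions \cite{MORS}; we recall the
proof. The Berry--Esseen theorem gives
$\beta_j\le\Pr(|k\cdot b|<2\Delta)\le C\Delta/\|k\|$. Its $L^1$ form
(Chapter 5 of \cite{OD}) states that, for every vector $v$,
\[
\big|\,\E|v\cdot b|-\sqrt{2/\pi}\,\|v\|\,\big|\le C\max_j|v_j| .
\]
With $v=k$ we get $\beta\cdot k=\E|k\cdot b|\ge\sqrt{2/\pi}\|k\|-C\Delta$.
With $v=\beta$ we get
\[
\|\beta\|^2\le\E|\beta\cdot b|\le\sqrt{2/\pi}\,\|\beta\|+C\Delta/\|k\|,
\]
and hence $\|\beta\|^2\le2/\pi+C\Delta/\|k\|$. Expanding the square proves (b).

(c) For $\alpha=\infty$ the error is zero. Otherwise fix $k$ and one strategy
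for each agent. The prediction vectors $b^\mu$ for the $P$ histories are then
independent and uniform. Whenever this selection is in force,
\[
\E_t\zeta=-\frac1P\sum_\mu b^\mu\sgn(k\cdot b^\mu).
\]
For a unit vector $v$, the variables $(v\cdot b^\mu)\sgn(k\cdot b^\mu)$ are
independent and have mean $v\cdot\beta$. They are sub-Gaussian with an
absolute constant. Their average thus deviates by more than $x$ with
probability at most $2e^{-Px^2/C}$. There are at most $4^N$ vectors $k$ and
$2^N$ selections of strategies, and the unit sphere has a $\frac12$-net of at
most $5^N$ points. A union bound with $x=C\sqrt{N/P}$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix strategies for which Lemma~\ref{L1}(c) holds.

(i) Write $\gamma_t=\gamma(k(t))$ and $\Lambda_T=\sum_{t<T}\gamma_t$. By
Lemma~\ref{L1} and $\|k\|^2\le N\Delta$,
\[
\E_t\zeta(t)=-\gamma_tk(t)+e_t,\qquad\|e_t\|\le\rho\gamma_t,\qquad
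\rho^2=CN\Delta\Big(\frac1\alpha+\sqrt{\frac\Delta N}\Big).
\]
Let $X(t)$ be $W(t)$ with its mean coordinate subtracted, and let
$f_R(x)=(R^2+\|x\|^2)^{1/2}$. The gradient $x/f_R$ has norm at most $1$ and
the Hessian has norm at most $1/R$. Equation (\ref{copy}) gives
$k\cdot X\ge0$. Hence
\[
\E_t\big[f_R(X(t+1))-f_R(X(t))\big]\le\rho\gamma_t+N/2R .
\]
Apply the strong law for martingales with bounded increments, and then let
$R\to\infty$. Almost surely $\|X(T)\|\le\rho\Lambda_T+o(T)$. The same strong
law, applied to $X$ itself, gives
\[
\big\|X(T)+\Lambda_T(\bar k(T)-\one)\big\|\le\rho\Lambda_T+o(T).
\]
Since $\Lambda_T/T$ is bounded below,
$\limsup_T\|\bar k(T)-\one\|\le2\rho$.

(ii) Let $V(t)=\sum_je^{-\epsilon W_j(t)}$ with $\epsilon>0$, and put
$v=D^{-1/2}+\eta$. By Lemma~\ref{L1},
\[
\E_te^{-\epsilon\zeta_j}\le\cosh\epsilon+(k_jD^{-1/2}+\eta)\sinh\epsilon .
\]
Equation (\ref{copy}) gives $\sum_jk_je^{-\epsilon W_j}\le V$. Therefore
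\[
\E_tV(t+1)\le(\cosh\epsilon+v\sinh\epsilon)V(t)
\le e^{v\epsilon+\epsilon^2/2}V(t).
\]
By Jensen's inequality,
$-\E W_j(T)\le\epsilon^{-1}\ln N+T(v+\epsilon/2)$ for every $j$. Optimizing
$\epsilon$ and using Lemma~\ref{L1}(c) again, we obtain
\[
\frac1T\sum_{t<T}\E\beta_j(k(t))\le
\frac1{\sqrt D}+2\eta+\sqrt{\frac{2\ln N}T}.
\]
Finally, $\E_t|A|=-k\cdot\E_t\zeta\le\sum_j(d_j+1)\beta_j+N\eta$. Since
$\sum_j(d_j+1)=N+2\ell$, Eq.~(\ref{loss}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
All vectors are now indexed by $G$. Let
$\mathbb H=\{x\in\mathbb R^n:\sum_jx_j=0\}$. We identify functions on
$\mathbb H$ with functions on $\mathbb R^n$ that are unchanged by adding a
multiple of $\one$. One such function is
\[
H(x)=\sum_{i\in G}\Big(\max_{j\in\Gamma(i)}x_j-x_i\Big).
\]
On the cone $x_{j_1}>\dots>x_{j_n}$, write $g_r=x_{j_r}-x_{j_{r+1}}$. The gap
$g_r$ lies between $i$ and her leader exactly when $i\in\partial S_r$. So on
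this cone
\begin{equation}
H=\sum_{r=1}^{n-1}|\partial S_r|\,g_r,\qquad\nabla H=k-\one .
\label{gaps}
\end{equation}
As $G$ is connected, $H(x)\ge\max_jx_j-\min_jx_j\ge\|x\|/\sqrt n$ on
$\mathbb H$. We show that the rescaled records have limiting density
proportional to $e^{-H}$.

{\em One step.} Put $\epsilon=\sqrt{8/(\pi N)}$, and let $X(t)$ be the
projection of $\epsilon W(t)$ onto $\mathbb H$. Apply the local limit theorem
to the $N-n$ unlinked terms in Eq.~(\ref{impact}). This gives
$\beta_j=\epsilon k_j/2+o(\epsilon)$. The hypothesis on $m$ gives
$\eta=o(\epsilon)$. By the law of large numbers over histories, the
conditional law of $(b_j)_{j\in G}$ is within $o(1)$ of uniform, for all $2^n$
selections of strategies in $G$. Outside a set of strategies of vanishing
probability we thus have, uniformly in time,
\[
\E_t\zeta_j=-\epsilon k_j/2+o(\epsilon),\qquad
\E_t\zeta_j\zeta_l=\E_tb_jb_l=\delta_{jl}+o(1).
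\]
If $f$ has bounded derivatives of orders one to three, Taylor's formula gives
\begin{equation}
\E_t\big[f(X(t+1))-f(X(t))\big]
=\frac{\epsilon^2}2\big[\nabla^2f-(k(t)-\one)\cdot\nabla f\big](X(t))
+o(\epsilon^2),
\label{gen}
\end{equation}
where $\nabla^2$ is the Laplacian.

{\em Tightness.} Take $f=f_R$. We have $\nabla^2f_R\le n/R$. Also
$(k-\one)\cdot\nabla f_R=H/f_R$, however ties are broken. This is nonnegative,
and it is at least $(2n)^{-1/2}$ when $\|X\|\ge R$. Sum Eq.~(\ref{gen}) over
$t<T$ and use $f_R\ge f_R(0)$. At a uniformly random time we get
\[
\Pr(\|X\|\ge R)\le n\sqrt{2n}/R+o(1).
\]
Hence every subsequence has a further subsequence along which $(X(t),k(t))$
converges in law, say to $(X,K)$.

{\em The limit.} Let $\mu$ be the law of $X$, and put
$B(x)=\E[K-\one\mid X=x]$. The field $B$ is bounded, and we may take it equal
to $\nabla H$ off the hyperplanes $x_j=x_l$. Sum Eq.~(\ref{gen}) for
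$f\in C_c^\infty(\mathbb H)$ and use $T\epsilon^2\to\infty$. This gives
$\nabla^2\mu+\nabla\cdot(B\mu)=0$ in the sense of distributions.

Convolve this equation with a Gaussian of width $h$, and call the smoothed
density $p_h$. The smoothed $B\mu$ is bounded pointwise by
$\|B\|_\infty p_h$. Multiplying by $p_h$ and integrating therefore gives
$\|\nabla p_h\|_{L^2}\le\|B\|_\infty\|p_h\|_{L^2}$. Nash's inequality for
probability densities in dimension $n-1$ reads
\[
\|p\|_{L^2}^{2+4/(n-1)}\le C_n\|\nabla p\|_{L^2}^2 .
\]
So $p_h$ is bounded in the Sobolev space $W^{1,2}$ as $h\to0$, and $\mu$ has a
density $p\in W^{1,2}$. In particular, ties have probability zero.

The function $q=pe^H$ now satisfies $\nabla\cdot(e^{-H}\nabla q)=0$ weakly.
Test this against $\chi^2/(1+q)$, with $\chi\in C_c^\infty$. The
Cauchy--Schwarz inequality gives
\[
\int\chi^2\,\|\nabla\ln(1+q)\|^2e^{-H}\le4\int\|\nabla\chi\|^2e^{-H}.
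\]
Let $\chi$ increase to $1$ with $\nabla\chi\to0$ uniformly. Since $e^{-H}$ is
integrable, $q$ is constant. Thus $p\propto e^{-H}$ along every subsequence.

{\em Consequences.} The change of variables from $x$ to the gaps has the same
Jacobian on every cone. Integrating over the gaps in Eq.~(\ref{gaps}) gives
Eq.~(\ref{law}). It also shows that, given the ranking, the gaps are
independent exponentials with rates $|\partial S_r|$. The law of $A_G$
follows because the predictions are asymptotically uniform given the leaders.

Extend $\langle\cdot\rangle$ to averages over $p$. For Lipschitz $f$,
integration by parts gives
\begin{equation}
\langle\partial_jf\rangle=\langle(k_j-1)f\rangle .
\label{ibp}
\end{equation}
Taking $f=1$ gives $\langle k_j\rangle=1$. Since $k_j\le d_j+1$, we also have
$\langle k_j^2\rangle\le d_j+1$. This proves Eq.~(\ref{sumrule}).
\end{proof}

\section{Heterogeneous random networks}

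We now evaluate the law $\Pi$ for a large random community. Give the $n$
agents weights $\theta_j\ge a>0$, which may depend on $n$. Link each pair
independently with probability
\[
1-\exp(-c\,\theta_i\theta_j/n).
\]
We assume that the empirical distribution of the weights converges to the law
of a variable $\theta$ whose support has left endpoint $a$. We also assume
\begin{equation}
\frac1n\sum_j\theta_j\to\E\theta=1,\qquad\frac c{\ln n}\to\infty,\qquad
\frac cn\max_j\theta_j\to0 .
\label{hyp}
\end{equation}
Agent $j$ then has degree about $c\theta_j$, and the network is connected with
probability tending to one. Power-law weights of infinite variance are allowed.

Define
\[
L(u)=\E e^{-u\theta},\qquad\phi(u)=-L'(u)=\E[\theta e^{-u\theta}].
\]
Then $\phi$ is a decreasing probability density on $[0,\infty)$ with
$\phi(0)=1$. For $z>0$ define $z^*$ by
\begin{equation}
L(z)+L(z^*)=1 .
\label{dual}
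\end{equation}
Let $\mathcal E$ be exponential with mean one and independent of $\theta$. Put
\begin{equation}
Y=\theta\,\phi\big((\mathcal E/\theta)^*\big).
\label{Y}
\end{equation}
We describe the leadership by the random probability measure
\[
\mathcal M_n=\frac1n\sum_jk_j\,\delta_{(\theta_j,\,k_j/c)} .
\]
It gives the weight and the rescaled following of the leader of a uniformly
chosen agent.

\begin{theorem}[Leadership law]\label{T3}
Under the assumptions above, draw the ranking from $\Pi$ and let
$n\to\infty$.

(i) $\mathcal M_n$ converges weakly, in probability, to the law of
$(\theta,Y)$.

(ii) $\Pr(Y\le y)\sim y/a$ as $y\to0$, and $\Pr(Y>y)\le e^{-y}$ for all
$y\ge0$.

(iii) $\sigma_G^2/(cn)\to\E Y\le1$ in probability. The demand
$A_G/\sqrt{cn}$ converges in law to a centred Gaussian of variance $\E Y$.

If the ranking is instead uniformly random, the limit in (i) is the law of
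$(\hat\theta,\hat\theta\phi(U))$. Here $\hat\theta$ has the size-biased law of
$\theta$, and $U$ is independent of it with density $\phi$.
\end{theorem}

Let $N_k$ be the number of leaders with $k$ followers. The first statement in
(ii) is the integrated form of $N_k\approx n/(ack)$ for small $k/c$. For equal
weights, $Y$ is uniform on $(0,1)$. This is the law $N_k\approx n/(ck)$ for
$k\le c$ found in \cite{Anghel,TKBHK}, and it gives $\sigma_G^2\sim cn/2$.

The two pictures separate in the tail. With power-law weights, the static
follower distribution inherits a power law, and the static variance divided by
$cn$ diverges if $\E\theta^2=\infty$. Under $\Pi$ the tail decays at least
exponentially and the variance stays of order $cn$.

The proof needs two lemmas. The first concerns only the network, and holds for
all rankings at once. Let $u_j$ be $c/n$ times the total weight of the agents
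ranked at or above $j$.

\begin{lemma}\label{L2}
In probability,
\[
\max_{\rm rankings}\ \frac1n\sum_j\big|k_j-c\theta_j\phi(u_j)\big|\to0 .
\]
\end{lemma}

\begin{proof}
Fix $M>0$ and put $R=\lceil Mn/(ac)\rceil=o(n)$. Fix the top of the ranking,
$j_1,\dots,j_R$. Write $v_r=u_{j_r}$ and $v_0=0$, so that $v_R\ge M$.

For each agent $i$ outside this list, let $\tau_i$ be the first position in
the list to which she is linked, or $\infty$ if there is none. The $\tau_i$ are
independent, and $\Pr(\tau_i>r)=e^{-\theta_iv_r}$. Put
$k'_r=\#\{i:\tau_i=r\}$ and $\phi_n(u)=n^{-1}\sum_i\theta_ie^{-u\theta_i}$.
Only $R$ agents have been left out, so
\[
\sum_{r\le R}|k_{j_r}-k'_r|\le R,\qquad
\sum_{r\le R}\Big|\E k'_r-n\int_{v_{r-1}}^{v_r}\phi_n\Big|\le R .
\]

The variable $Q=\sum_{r\le R}|k'_r-\E k'_r|$ has mean at most
$\sum_r\sqrt{\E k'_r}\le\sqrt{Rn}=o(n)$. Changing one $\tau_i$ changes $Q$ by
at most $2$. By the bounded differences inequality,
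$\Pr(Q>\E Q+\delta n)\le e^{-\delta^2n/2}$. By Eq.~(\ref{hyp}), the number of
lists is at most $n^R=e^{o(n)}$. Hence $Q=o(n)$ for all lists simultaneously,
in probability.

By Scheff\'e's lemma, $\phi_n\to\phi$ in $L^1$. Since $\phi$ decreases from
$1$,
\[
\sum_{r\le R}\Big|\int_{v_{r-1}}^{v_r}\phi-\frac cn\theta_{j_r}\phi(v_r)\Big|
\le\frac cn\max_j\theta_j\to0 .
\]
So the top $R$ agents contribute $o(n)$ to the sum in the lemma. Over the
remaining agents, both $\sum k_j$ and $\sum c\theta_j\phi(u_j)$ are at most
$nL(M)+o(n)$. Let $M\to\infty$.
\end{proof}

For equal weights, Lemma~\ref{L2} gives the $1/k$ law for {\em every} strict
ranking, whatever the dynamics. This is why market impact does not show in the
follower distribution of a classical random graph. It does show over time.
Take such a graph on the whole population, with $\ln N\ll c\ll N$. Every
strict ranking then has $N^{-1}\sum_j(k_j-1)^2\ge(\frac12-o(1))c$, while
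$\Delta\le2c$ with high probability. So Eq.~(\ref{equal}) rules out freezing
into a strict ranking once $\alpha$ exceeds an absolute constant.

The second lemma is a variance bound for Eq.~(\ref{ibp}). It rests on the
usual second-moment identity for a divergence.

\begin{lemma}\label{L3}
Let $G$ be any connected network. Let $f_1,\dots,f_n$ be Lipschitz functions
on $\mathbb H$ with $|f_j|\le1$, and put
$F=\sum_j[(k_j-1)f_j-\partial_jf_j]$. Then
\[
\langle F^2\rangle\le\sum_{j,l}\langle\partial_lf_j\,\partial_jf_l\rangle
+2\sum_jd_j .
\]
\end{lemma}

\begin{proof}
First mollify the $f_j$. Replace each maximum in $H$ by
$h\ln\sum_{j\in\Gamma(i)}e^{x_j/h}$, and replace $k_j-1$ by $\partial_jH$. Two
integrations by parts give
\[
\langle F^2\rangle=\sum_l\langle f_l\,\partial_lF\rangle
=\sum_{j,l}\langle\partial_lf_j\,\partial_jf_l\rangle
+\sum_{j,l}\langle f_jf_l\,\partial_j\partial_lH\rangle .
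\]
The Hessian of the smoothed $H$ has nonpositive off-diagonal entries and zero
row sums. The last sum is therefore at most
$2\sum_j\langle\partial_j^2H\rangle=2\sum_j\langle(\partial_jH)^2\rangle$.

Now remove the smoothing. The potentials converge uniformly, and all first
derivatives converge boundedly almost everywhere. It remains to note that
$\langle(k_j-1)^2\rangle=\langle k_j^2\rangle-1\le d_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Realize the ranking as that of a point $x$ with density proportional to
$e^{-H}$. Error terms are meant in probability. A {\em weighted law} is an
empirical distribution in which agent $j$ has mass $k_j/n$.

(i) By Lemma~\ref{L2}, the weighted law of $u_j$ converges to the law with
density $\phi$. We must find which weights $\theta_j$ occupy each part of the
ranking. Define
\[
u(y)=\frac cn\sum_{l:\,x_l>y}\theta_l,\qquad
z_j=c\int_{\min_lx_l}^{x_j}\phi(u(y))\,dy .
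\]
Each $z_j$ is continuous on $\mathbb H$ and linear on every cone, so it is
Lipschitz. On a cone it depends only on $x_j$ and on the coordinates ranked
below $j$. Also $\partial_jz_j=c\phi(u_j)$, except for the last agent, for
whom it is zero.

Fix $\lambda\ge0$ and a continuous function $g$ with $|g|\le1$. Apply
Lemma~\ref{L3} with
\[
f_j=g(\theta_j)\,\frac{\theta_j}{\theta_j+\lambda}\,e^{-\lambda z_j}.
\]
For $l\ne j$, one of $\partial_lf_j$ and $\partial_jf_l$ vanishes. Since
$\sum_jc\theta_j\phi(u_j)\le n$, we have
$\sum_j(\partial_jf_j)^2\le\lambda^2cn/a$. Also $\sum_jd_j=O(cn)$. Hence
$\langle F^2\rangle=O(cn)=o(n^2)$, and so $F=o(n)$.

By Lemma~\ref{L2}, replacing $c\phi(u_j)$ with $k_j/\theta_j$ in $F$ costs
$o(n)$. We obtain
\begin{equation}
\frac1n\sum_jk_j\,g(\theta_j)e^{-\lambda z_j}=\frac1n\sum_jf_j+o(1).
\label{laplace}
\end{equation}

Most agents have $z_j$ close to zero. Indeed $\phi(u)\le e^{-au}$, so an agent
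ranked below position $\delta n$ has
\[
z_j\le c\,e^{-a^2c\delta}\,(\max_lx_l-\min_lx_l).
\]
The last factor has mean at most $n$, because each gap has mean at most one.
As $c/\ln n\to\infty$, the bound tends to zero for every fixed $\delta>0$. The
right side of Eq.~(\ref{laplace}) therefore converges to
\[
\E\Big[g(\theta)\frac\theta{\theta+\lambda}\Big]
=\E\big[g(\theta)e^{-\lambda\mathcal E/\theta}\big].
\]
Thus the weighted law of $(\theta_j,z_j)$ converges to that of
$(\theta,\mathcal E/\theta)$.

The limit laws of $u_j$ and of $z_j$ both have the continuous tail function
$L$. The weighted tail functions therefore converge to $L$ uniformly. Down the
ranking, $u_j$ strictly increases and $z_j$ strictly decreases. So the mass
below $j$ is $L(u_j)+o(1)$, and the mass at or above $j$ is $L(z_j)+o(1)$.
It follows that
\[
L(u_j)+L(z_j)=1+o(1)\quad\text{uniformly in }j .
\]
Hence the weighted law of $(\theta_j,u_j)$ converges to that of
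$(\theta,(\mathcal E/\theta)^*)$. By Lemma~\ref{L2}, for each $\delta>0$ the
agents with $|k_j-c\theta_j\phi(u_j)|>\delta k_j$ have total mass $o(1)$. This
proves (i).

(ii) Put $\psi(z)=\phi(z^*)$, which increases continuously from $0$ to $1$.
Since $\theta$ and $e^{-u\theta}$ are oppositely ordered, $\phi\le L$. Hence
\[
\psi(z)\le L(z^*)=1-L(z)\le z .
\]
This gives $Y\le\mathcal E$, and with it the tail bound.

Next, $\phi(u)/L(u)\to a$ as $u\to\infty$, and $1-L(z)\sim z$ as $z\to0$. So
$\psi(z)\sim az$ as $z\to0$. For $y<a$,
\[
\Pr(Y\le y)=\E\big[1-e^{-\theta\psi^{-1}(y/\theta)}\big].
\]
As $y\to0$ we have $\theta\psi^{-1}(y/\theta)\sim y/a$, uniformly in
$\theta\ge a$. This proves (ii).

(iii) We have $(cn)^{-1}\sum_jk_j^2=\int y\,d\mathcal M_n$. Fix $M\ge1$. By
Chernoff's bound, with probability tending to one, every agent with
$\theta_j\le M$ has $d_j+1\le3Mc$. Replacing $y$ by $\min(y,3M)$ then changes
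the integral by at most
\[
Q_M=\frac1{cn}\sum_{j:\,\theta_j>M}k_j^2 .
\]
Since $\langle k_j^2\rangle\le d_j+1$, the average of $\langle Q_M\rangle$
over connected networks is at most $n^{-1}\sum_{\theta_j>M}\theta_j+o(1)$. By
the convergence of means in Eq.~(\ref{hyp}), this vanishes when $n\to\infty$
and then $M\to\infty$.

Together with (i), this shows that $(cn)^{-1}\sum_jk_j^2$ and its
$\Pi$-average both converge in probability to $\E Y$. Moreover
$\max_jk_j^2\le9M^2c^2+cnQ_M$, so $\max_jk_j^2=o(cn)$. Lindeberg's theorem,
applied conditionally on $k$, gives the Gaussian limit.

Finally, let the ranking be uniformly random. The weights are uniformly
integrable and $n/c\to\infty$. By the law of large numbers for sampling
without replacement, the measure $(c/n)\sum_j\theta_j\delta_{(\theta_j,u_j)}$
converges on bounded intervals of $u$. Its limit is the law of $\hat\theta$
times Lebesgue measure. Multiplying by $\phi(u)$ and applying Lemma~\ref{L2}
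proves the last assertion.
\end{proof}

\section{Comparison with the efficient phase}

Some assumption of long memory is necessary. To see this, keep $m$ fixed and
allocate strategies uniformly to the unlinked agents, as in \cite{CHJ}. The
segregation by Hamming distance that appears below was found by strategy
ranking arguments in \cite{DR,Lo}. We include a short proof for the present
setting.

\begin{proposition}\label{P1}
Fix $m$, a community of $n$ agents, and their strategies. Let $h_j$ be the
Hamming distance between the two strategies of agent $j$. Suppose that the
other $N-n$ agents are unlinked and hold every ordered pair of strategies
equally often. Then, almost surely, all limit points of $W_j(T)/T$ lie within
$o(1)$, as $N\to\infty$, of
\begin{equation}
-\frac{h_j}P\binom{2h_j}{h_j}4^{-h_j}.
\label{rate}
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi_\mu$ be the sum of the past winning actions at history $\mu$. The
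virtual points of a strategy are its scalar product with $\xi$. Suppose that
the current history is $\mu$. Pair each unlinked agent with one whose two
strategies have their entries at $\mu$ reversed. If her two entries agree, the
pair cancels. If they differ, the strategies recommending $+1$ lead by
$2\xi_\mu+y$ and $2\xi_\mu-y$ for the two partners, for some $y$. At least
$2^{-P}(N-n)$ agents have differing entries and $y=0$.

If $\xi_\mu=\pm1$, no pair has a net demand opposite to $\xi_\mu$, and all of
these last agents play $\xi_\mu$. For large $N$ the winning action is therefore
$-\xi_\mu$. So $\xi$ stays in $\{-1,0,1\}^P$. If $\xi_\mu=0$, the unlinked
demand is a sum of at least $2^{-P}(N-n)$ fair coins. The outcome is then fair
up to $o(1)$, even given the community's predictions.

With exactly fair outcomes, $\xi$ would be an irreducible finite Markov chain.
Its invariant law has independent coordinates, equal to $-1,0,1$ with
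probabilities $\frac14,\frac12,\frac14$. By the martingale strong law, every
limit point of the empirical law of $\xi$ is invariant for that chain up to
$o(1)$. It is thus within $o(1)$ of the product law. Under the product law,
the two strategies of agent $j$ are tied with probability
$\binom{2h_j}{h_j}4^{-h_j}$.

The difference between $W_j$ and the higher of her two virtual scores changes
only when her strategies are tied and disagree. It then falls by $2$ if her
coin picks the loser, which has probability $\frac12+o(1)$. The strategies
disagree with probability $h_j/P$, and the virtual scores are bounded. Another
use of the strong law gives Eq.~(\ref{rate}).
\end{proof}

For $m=1$, Eq.~(\ref{rate}) gives the success rates $1/2$, $3/8$ and $5/16$ of
\cite{Lo}. The rate is strictly decreasing in $h_j$. For random strategies the
$h_j$ are distinct with probability $1-O(n^22^{-m/2})$. On that event, and for
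large $N$, the community freezes into a uniformly random ranking. The static
picture is thus correct in this order of limits, while Eq.~(\ref{law}) holds
in the opposite one.

\section{Summary}

We have developed a ranking theory for the networked MG that includes market
impact, for random histories at long memory and for the Random Choice Game. On
arbitrary networks it bounds the inequality of long-run influence and the mean
loss. For a connected community in a large unlinked population it gives the
limiting probability of every ranking, Eq.~(\ref{law}). For large random
communities satisfying Eq.~(\ref{hyp}), the follower distribution and the
volatility are given by Eqs.~(\ref{dual}) and (\ref{Y}). The $1/k$ law
survives at small $k$, but the power-law tail predicted by the static picture
does not.

Three questions remain open. We have not found the exact ranking law when the
linked agents make up the whole population. There Theorem~\ref{T1} applies,
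but the strength $\gamma(k)$ of the impact depends on the ranking itself. We
have not treated real histories at finite memory over unbounded times. Nor
have we described the crossover between the frozen ranking of
Proposition~\ref{P1} and the law $\Pi$.

\end{document}
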